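# Arbitrarily Slow Convergence of Robust Optimization Dynamics on a Fixed Quadratic Program

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the speed of the continuous-time robust optimization dynamics of Ebrahimi, Elia, and Vaidya. For globally convex–concave data with a strongly convex objective, and under their regularity conditions, their Lyapunov function shows that the decision error tends to zero and is square integrable. We show that little more is true. We construct one strongly convex robust quadratic program, with rational data and box uncertainty, on which the decision converges arbitrarily slowly: every function tending to zero is exceeded, by an unbounded factor, by the error of some trajectory. On a second fixed program, one trajectory has error of exact order $1/(\sqrt t\log t)$, so the best-iterate bound $o(t^{-1/2})$ is optimal up to a logarithm. Both results hold for all regularization weights in $[0,1)$. The initial conditions are specially chosen, but can be arbitrarily close to an optimal point.**

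## I. Introduction

A dynamical system that solves an optimization problem in real time is useful only if its error becomes small in a predictable time. Ebrahimi, Elia, and Vaidya [1] introduced such a system for robust optimization ($\mathcal{RO}$). Their $\mathcal{RO}$ dynamics extends the primal–dual flow [2], [3] by giving the uncertain parameters their own differential equations. They leave convergence rates open, and this paper addresses that question.

There are reasons to expect a rate. The classical primal–dual flow is nonexpansive [4], so its convergence, when it holds, is uniform on compact sets of initial conditions. Discrete primal–dual methods for $\mathcal{RO}$ have polynomial rates for averaged iterates [5], [6]. Moreover, bounded gradient trajectories of a fixed semialgebraic function converge at least polynomially fast, by the Łojasiewicz inequality [7].

The closest negative results concern other algorithms, and choose the problem after the rate to be refuted. Cai et al. [8] exclude a game-independent last-iterate rate for optimistic multiplicative weights, using games that depend on the horizon. Abernethy, Lazarsfeld, and Wibisono [9] obtain arbitrarily slow polynomial convergence of fictitious play from a family of games. Yang et al. [10] exclude a universal improvement of an $o(n^{-2})$ rate, using a loss adapted to the proposed improvement. Arbitrarily slow convergence on a single instance is known for alternating projections onto subspaces, where it requires infinite dimension [11].

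Our main result is that the $\mathcal{RO}$ dynamics converges arbitrarily slowly on a single finite-dimensional instance. The program has 16 variables, 11 uncertain linear constraints, rational data, and an objective whose Hessian is the identity. Thus there is no last-iterate rate, even one that depends on the problem and has a constant depending on the initial condition. Our second result determines the worst-case best-iterate rate for strongly convex objectives up to a logarithm. Both are worst-case statements, for regularization weights in $[0,1)$. The programs have nonunique multipliers, the slow trajectories lie on low-dimensional manifolds, and their uncertainty states keep oscillating. To our knowledge, no rate lower bound of either kind was known for these dynamics.

The proofs use the feature that separates $\mathcal{RO}$ dynamics from the classical flow: an upper-level multiplier sets the frequency of a lower-level oscillation. This lets us prescribe a slow vector field through the problem data. We then use near-coincidences of two incommensurate rotations. That idea comes from the fast-growing solutions of algebraic differential equations of Basu, Bose, and Vijayaraghavan [12]; see also [13].

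Section III recalls the dynamics and gives the upper bounds. Section IV constructs the programs. Sections V and VI contain the two lower bounds, and Section VII concludes. Two proofs are deferred to the Appendix.

## II. Notation

We write $[N]=\{0,\dots,N\}$ and $[N]^+=\{1,\dots,N\}$. The projection $[P]^+_\eta$ equals $P$ if $P>0$ or $\eta>0$, and zero otherwise; it acts entrywise. The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $\partial$ denotes a Jacobian. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. The relation $A\asymp B$ means $C^{-1}B\le A\le CB$ for a constant $C>0$.

## III. Robust Optimization Problems and Dynamics

Given weights $c_i\ge0$, the problem in [1] is

$$\min_x\ \mathcal F_0(x)+\sum_{i=1}^Nc_i\mathcal F_i(x)\quad\text{s.t.}\quad \mathcal F_i(x)\le0,\ i\in[N]^+, \tag{1}$$

where $\mathcal F_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$ and the sets $\mathcal U_i=\{u_i:h_i(u_i)\le0\}$ are compact. Put $\Lambda_0=1$ and $\Lambda_i=c_i+\lambda_i$. The $\mathcal{RO}$ dynamics has state $z=(x,\lambda,u,v)$, with $\lambda,v\ge0$, and reads

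$$\begin{aligned}
\dot x&=-\textstyle\sum_{i=0}^N\Lambda_i\nabla_xf_i(x,u_i),\\
\dot\lambda_i&=[f_i(x,u_i)-v_i^\top h_i(u_i)]^+_{\lambda_i},&&i\in[N]^+,\\
\dot u_i&=\nabla_{u_i}\big(f_i(x,u_i)-v_i^\top h_i(u_i)\big),&&i\in[N],\\
\dot v_i&=[\Lambda_ih_i(u_i)]^+_{v_i},&&i\in[N].
\end{aligned}\tag{2}$$

Solutions are understood in the Carathéodory sense. Those we construct are classical.

**Assumption 1.** *All data are $C^1$ with locally Lipschitz gradients. On the whole space, each $f_i$ is convex in $x$ and concave in $u_i$, each entry of $h_i$ is convex, and $f_0$ is $\mu$-strongly convex in $x$ with $\mu>0$.*

**Assumption 2.** *The Slater condition holds at both levels. There is a Karush–Kuhn–Tucker (KKT) point $z^\star$ with $\Lambda_i^\star>0$ for all $i$.*

These imply Assumptions 1 and 2 of [1]. Positivity of $\Lambda_i^\star$ is automatic when $c_i>0$.

**Lemma 1.** *[Upper bounds] Under Assumptions 1 and 2, every trajectory of (2) satisfies $x(t)\to x^\star$ and $\int_0^\infty\|x-x^\star\|^2dt<\infty$. Consequently,*

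$$\frac1T\int_T^{2T}\|x-x^\star\|^2dt=o(T^{-1}),\qquad \min_{t\le T}\|x(t)-x^\star\|=o(T^{-1/2}). \tag{3}$$

*Proof.* Let $\mathcal L=\sum_{i=0}^N\Lambda_i(f_i-v_i^\top h_i)$ and

$$2V=\|x-x^\star\|^2+\|\lambda-\lambda^\star\|^2+\sum_{i=0}^N\Lambda_i^\star\|u_i-u_i^\star\|^2+\|v-v^\star\|^2 .$$

Lemma 1 and inequality (37) of [1] give $\dot V\le\mathcal L(z^\star)-\mathcal L(x,\lambda^\star,u^\star,v)$. Since $v_i^\top h_i(u_i^\star)\le0$, stationarity and strong convexity give

$$\mathcal L(x,\lambda^\star,u^\star,v)\ge\sum_i\Lambda_i^\star f_i(x,u_i^\star)\ge\mathcal L(z^\star)+\tfrac\mu2\|x-x^\star\|^2 .$$

Thus the trajectory is bounded and the error is square integrable. As $\dot x$ is bounded, the error tends to zero. Both bounds in (3) follow because the tail of the integral tends to zero. ∎

## IV. Robust Quadratic Programs with Prescribed Slow Dynamics

### Motivation and Challenges

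If the worst-case parameter is a vertex of a square, then $(u_i,v_i)$ can rotate about its optimal value at frequency $\sqrt{\Lambda_i}$. Two constraints rotating in opposite phase exert cancelling forces on $x$, and $V$ stays constant. A small difference between their multipliers spoils the cancellation. The decision error is then proportional to that difference, and the rotation loses energy at a rate proportional to its square. We will make the difference a chosen function of the energies of several such pairs.

### Problem Formulation

Fix $J\ge1$, vectors $p_j,q_j\in\mathbb R^J$ for $j\in[J]^+$, and matrices $D,E$ with $J$ columns, such that

$$\sum_jq_j=0,\qquad D^\top D+E^\top E+2\sum_j(p_jp_j^\top+q_jq_j^\top)=\kappa I \tag{4}$$

for some $\kappa>0$. The decision is $x=(a,b,y)$, with $a\in\mathbb R^J$, $b\in\mathbb R$, and $y_1,\dots,y_J\in\mathbb R^2$. There are $N=2J+1$ constraints, labelled $j+$, $j-$, and $N$:

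$$\begin{aligned}
f_0&=\tfrac12\|x\|^2-2\cdot\mathbf 1^\top a-b+u_0^\top Da,\\
f_{j\pm}&=a_j+w_{j\pm}^\top(y_j+\mathbf 1)+\omega_{j\pm}\big(p_j^\top a\pm(b+q_j^\top a)\big),\\
f_N&=b+u_N^\top Ea .
\end{aligned}\tag{5}$$

Here $u_{j\pm}=(w_{j\pm},\omega_{j\pm})$ with $w_{j\pm}\in[-1,0]^2$. Every other uncertain coordinate lies in $[-\delta,\delta]$. The entries of $h_i$ are the differences "coordinate minus upper bound" and "lower bound minus coordinate".

We fix a rational $\delta>0$ so small that $(a,b,y)=(-\mathbf 1,-1,0)$ is strictly feasible. For any $c\in[0,1)^N$, a KKT point $z^\star$ is given by $x^\star=0$, $u^\star=0$, and $\Lambda_i^\star=1$, with $v^\star$ equal to one on the inequalities $w_{j\pm}\le0$ and zero elsewhere. Assumptions 1 and 2 therefore hold with $\mu=1$.

### An Invariant Family of Trajectories

Fix $0<r<1$. For $\alpha\in\mathbb R^J$, $\beta\in\mathbb R$, and $d_j,g_j\in\mathbb C$, define

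$$\begin{gathered}
P_j=p_j^\top\alpha,\qquad Q_j=\beta+q_j^\top\alpha,\qquad F_j=P_jQ_j,\qquad \Delta_j=F_j+\operatorname{Re}(\bar d_jg_j),\\
m_j=1+\alpha_j+\tfrac12\big(|d_j|^2+|g_j|^2+P_j^2+Q_j^2-r^2\big),\qquad \Lambda_N=1+\beta+\tfrac12\|E\alpha\|^2 .
\end{gathered}$$

With additional variables $\sigma_j\in\mathbb C$, consider the system

$$\ddot\alpha+\dot\alpha+2(m-\mathbf 1)+(D^\top D+\Lambda_NE^\top E)\alpha+2\sum_j\big[(m_jP_j+\Delta_jQ_j)p_j+(m_jQ_j+\Delta_jP_j)q_j\big]=0, \tag{6}$$

$$\ddot\beta+\dot\beta+\beta+\tfrac12\|E\alpha\|^2+2\sum_j(m_jQ_j+\Delta_jP_j)=0, \tag{7}$$

$$\ddot d_j=-m_jd_j-\Delta_jg_j,\quad \dot g_j=y_j-\sigma_j,\quad \dot\sigma_j=m_jg_j+\Delta_jd_j,\quad \dot y_j=-y_j-2\dot\sigma_j . \tag{8}$$

It has a torus $\mathcal T_r$ of periodic solutions, on which $d_j=re^{\mathrm i(t+\theta_j)}$ and $\alpha,\beta,g,\sigma,y$ vanish.

**Lemma 2.** *[Embedding] Let $c\in[0,1)^N$. Every solution of (6)–(8) that stays sufficiently close to $\mathcal T_r$ gives a solution of (2) through*

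$$\begin{gathered}
a=\dot\alpha,\quad b=\dot\beta,\quad u_0=D\alpha,\quad u_N=E\alpha,\\
w_{j\pm}=g_j\pm d_j,\quad \omega_{j\pm}=P_j\pm Q_j,\quad \Lambda_{j\pm}=m_j\pm\Delta_j .
\end{gathered}$$

*The multiplier of $w_{j\pm}\le0$ is $\bar v_{j\pm}=\mathbf 1+\sigma_j\mp\dot d_j$, and all other entries of $v$ are zero.*

*Proof.* Near $\mathcal T_r$ we have $\Lambda_i>c_i$ for $i\in[N]^+$ and $\bar v_{j\pm}>0$, so their projections are inactive. All other entries of $h$ are negative, so their multipliers remain zero.

Equation (8) gives $\dot w_{j\pm}=y_j+\mathbf 1-\bar v_{j\pm}$ and $\dot{\bar v}_{j\pm}=\Lambda_{j\pm}w_{j\pm}$, as required. The equations for $u_0,u_N,\omega_{j\pm}$ follow by differentiation. Next,

$$\Lambda_{j\pm}=1+\alpha_j+\tfrac12\big(|w_{j\pm}|^2+\omega_{j\pm}^2-r^2\big).$$

Differentiating gives $\dot\Lambda_{j\pm}=f_{j\pm}-\bar v_{j\pm}^\top w_{j\pm}$. Likewise $\dot\Lambda_N=f_N$. Finally, substitution into the equations for $a$, $b$, and $y$ gives (6), (7), and the last equation of (8). ∎

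**Remark 1** (Convergence of the full state). The torus $\mathcal T_r$ yields nonconstant periodic solutions of (2) within distance $O(r)$ of $z^\star$. Hence [1, Theorem 4], which asserts convergence of the whole state, does not hold as stated. Its proof treats every point at which both saddle inequalities are equalities as optimal, and this fails on $\mathcal T_r$. Such oscillations are familiar for saddle flows [4]. The inequalities used in Lemma 1 are unaffected.

### Slow Dynamics

**Lemma 3.** *[Reduction] Assume (4), let $c\in[0,1)^N$, and let $r>0$ be sufficiently small. On a neighborhood $\mathcal O$ of $0\in\mathbb R^J$ there are a $C^7$ function $\beta(\alpha)$, with $\beta(0)=0$, and a $C^7$ family of symmetric bilinear maps $\mathcal B_\alpha:\mathbb R^J\times\mathbb R^J\to\mathbb R^J$ with the following properties. Here $F=(P_jQ_j)_j$ is evaluated at $\beta=\beta(\alpha)$.*

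1) *There is $\gamma>0$ with $\mathcal B_0(G,H)=\gamma(G_jH_j)_j$ for all $G,H$.*

2) *Every solution in $\mathcal O$ of*
$$\dot\alpha=\mathcal B_\alpha(F,F) \tag{9}$$
*gives a solution of (2) within distance $O(r)$ of $z^\star$. Along it,*
$$\|x\|\asymp\|F\|,\qquad \max_{i\in[N]^+}\mathcal F_i(x)\ge\frac{\gamma}{2J}\|F\|^2 . \tag{10}$$

3) *There are $C^7$ functions $m_j(\alpha),n_j(\alpha)$, with $m_j(0)=1$ and $n_j(0)=0$, such that*
$$\Big(1+2\sum_jm_j\Big)\beta+2\sum_jm_jq_j^\top\alpha+\tfrac12\|E\alpha\|^2=\sum_jn_jF_j . \tag{11}$$

The proof is in the Appendix.

## V. Arbitrarily Slow Convergence

### Choice of the Program

Take $J=5$ and $q_j=0$. Let

$$A=\begin{bmatrix}-\frac12&1\\-1&-\frac12\end{bmatrix}\oplus\begin{bmatrix}-\frac12&1\\-2&-\frac12\end{bmatrix},\qquad M=\tfrac12(I-A).$$

The eigenvalues of $A$ are $-\frac12\pm\mathrm i$ and $-\frac12\pm\mathrm i\sqrt2$. Set

$$p_5=e_5,\qquad p_j=e_5+\sum_{l=1}^4M_{jl}(e_l-e_5)\ \ (j\le4),\qquad E\alpha=(\alpha_1-\alpha_5,\ \alpha_3-\alpha_5).$$

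For a large integer $\kappa$, the matrix $\kappa I-E^\top E-2\sum_jp_jp_j^\top$ is diagonally dominant with positive diagonal. It is therefore a nonnegative rational combination of matrices $e_je_j^\top$ and $(e_j\pm e_l)(e_j\pm e_l)^\top$. Nonnegative rationals are sums of rational squares, so it equals $D^\top D$ for a rational $D$. Fix one such choice, and call the resulting program (5) $\mathcal P_1$.

### Main Lower Bound

**Theorem 1.** *[No last-iterate rate] Consider $\mathcal P_1$ with any $c\in[0,1)^{11}$. Let $\epsilon:[0,\infty)\to(0,\infty)$ tend to zero. Every neighborhood of $z^\star$ contains a forward trajectory of (2) such that*

$$\limsup_{t\to\infty}\ \frac1{\epsilon(t)}\min_{t\le t'\le t+1}\|x(t')-x^\star\|=\infty .$$

*Along this trajectory, the robust constraint violation is at least a positive constant times $\|x-x^\star\|^2$.*

*Proof.* We write (9) as a time change of a spiral sink. The original time diverges when an orbit meets a set of codimension two, and we select an orbit with infinitely many very close misses.

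*Step 1: Time change.* Choose $r$ small enough for Lemma 3 and for the given neighborhood. Since $q_j=0$, we have $F=\beta P$. Equation (11) then gives $-\beta\asymp\|E\alpha\|^2$ near zero.

Introduce $\zeta=(\tau,\eta)\in\mathbb R\times\mathbb R^4$ by $\alpha=-\tau(\mathbf 1+\eta,1)$. Then $P=-\tau\pi$, where $\pi=(\mathbf 1+M\eta,1)$. For small $\zeta$ with $\tau>0$,

$$-\beta\asymp\tau^2(\eta_1^2+\eta_3^2),\qquad \|x\|\asymp\chi:=-\beta\tau . \tag{12}$$

By Lemma 3, $\dot\alpha_j=\gamma\beta^2\tau^2(\pi_j^2+\tau\xi_j(\zeta))$, where each $\xi_j$ is $C^6$ on a full neighborhood of $\zeta=0$. Hence, for $\tau>0$,

$$\dot\zeta=\gamma\beta^2\tau\,X(\zeta), \tag{13}$$

where

$$X_\tau=-\tau(1+\tau\xi_5),\qquad X_{\eta_j}=(1+\eta_j)(1+\tau\xi_5)-\pi_j^2-\tau\xi_j .$$

Let $\zeta(s)$ denote the orbit of $X$ starting at $\zeta$. This flow preserves $\tau>0$. Since $I-2M=A$, its linearization at the equilibrium $0$ is

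$$L=\begin{bmatrix}-1&0\\ *&A\end{bmatrix}.$$

Hartman's theorem states that a $C^2$ flow is $C^1$ conjugate to its linearization near a hyperbolic sink [14], [15]. Thus, on a small forward invariant open neighborhood of $0$, there is a $C^1$ diffeomorphism $\Psi$ with $\Psi(0)=0$, $\partial\Psi(0)=I$, and $\Psi(\zeta(s))=e^{sL}\Psi(\zeta)$.

Let $\Pi$ project onto the $\eta$-space along the eigenvector of $L$ for $-1$. Then, uniformly in $\zeta$,

$$e^{s/2}\eta(s)=R_s\Pi\Psi(\zeta)+o(1),\qquad R_s=e^{s(A+I/2)} . \tag{14}$$

The two blocks of $R_s$ move nonzero vectors around centered ellipses, with frequencies $1$ and $\sqrt2$. Let $\Omega$ be the set of points in this neighborhood for which $\tau>0$ and both planar components of $\Pi\Psi(\zeta)$ are nonzero. It is open and nonempty. By (12) and (14), every orbit from $\Omega$ has $\chi>0$ at arbitrarily large $s$.

*Step 2: Orbits that hit the zero set.* Put $Z=\{\eta_1=\eta_3=0\}$. Let $\mathcal H\subset\Omega$ be the set of points whose forward $X$-orbit meets $Z$. We claim that $\mathcal H$ is meagre and dense in $\Omega$.

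It is the image, under the backward flow, of a relatively open subset of the four-dimensional set $[0,\infty)\times Z$. It is therefore a countable union of compact null sets in $\mathbb R^5$, and so is meagre.

For density, fix $\zeta\in\Omega$. Each of the two ellipses in (14) has a point whose first coordinate is zero. Since $\sqrt2$ is irrational, there are $s_k\to\infty$ with $R_{s_k}\to R$, where $R$ is invertible and entries 1 and 3 of $R\Pi\Psi(\zeta)$ vanish.

Consider the maps that send an initial point to $e^{s_k/2}(\eta_1(s_k),\eta_3(s_k))$. By (14), they converge uniformly to a $C^1$ submersion that vanishes at $\zeta$. Restrict them to an arbitrarily small two-dimensional disc through $\zeta$ on which this limit is a diffeomorphism. By stability of the Brouwer degree, they have a zero on the disc for large $k$. Such a zero belongs to $\mathcal H$.

*Step 3: Selection of an orbit.* By increasing $\epsilon$ for large arguments, we may assume that it is continuous and nonincreasing. Put $\epsilon(\infty)=0$. By (13), the original time needed to reach $\zeta(s)$ is

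$$T(s,\zeta)=\int_0^s\frac{ds'}{(\gamma\beta^2\tau)(\zeta(s'))}\in[0,\infty].$$

Fatou's lemma shows that $T(s,\cdot)$ is lower semicontinuous. Hence $\epsilon(T(s,\cdot))$ is upper semicontinuous, and the sets

$$\mathcal G_k=\big\{\zeta\in\Omega:\ \chi(\zeta(s))>k\,\epsilon(T(s,\zeta))\text{ for some }s\ge k\big\}$$

are open.

Suppose an orbit from $\Omega$ meets $Z$ at $s_0$. Then $\beta=O((s-s_0)^2)$ by (12), so $T(s,\zeta)=\infty$ for all $s>s_0$. Since $\chi>0$ at arbitrarily large $s$, we obtain $\mathcal H\subset\mathcal G_k$. Each $\mathcal G_k$ is therefore dense. Baire's theorem supplies a point

$$\zeta\in\Big(\bigcap_k\mathcal G_k\Big)\setminus\mathcal H .$$

Its orbit avoids $Z$, so $T(s,\zeta)$ is finite for every $s$. Also $T(s,\zeta)\to\infty$, because the integrand has a positive lower bound. The orbit thus defines a solution of (9), and hence of (2), for all $t\ge0$. By construction there are times $t_k\to\infty$ at which $\chi>k\epsilon(t_k)$.

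Finally, (13) gives $|\dot\chi|\le C\beta^2\tau\le C'\chi$. So $\chi\ge e^{-C'}k\epsilon(t_k)$ throughout $[t_k,t_k+1]$. The conclusions follow from (12) and (10). ∎

**Corollary 1.** *For $\mathcal P_1$ with $c\in[0,1)^{11}$, the following hold.*

1) *There is no positive function $\epsilon(T)\to0$ such that every trajectory satisfies the mean-square bound in (3) with $O(\epsilon(T)/T)$ in place of $o(1/T)$.*

2) *The flow of (2) is not nonexpansive in any metric that induces the usual topology.*

*Proof.* For 1), apply Theorem 1 to $\sqrt\epsilon$. For 2), take a sublevel set $\{V\le1\}$, which is a compact forward invariant neighborhood of $z^\star$. Nonexpansive flow maps would be equicontinuous on it. The pointwise convergence $x(t)\to x^\star$ of Lemma 1 would then be uniform there, contradicting Theorem 1. ∎

## VI. Best-Iterate Convergence

Theorem 1 concerns a sparse sequence of times. It leaves open whether the smallest error seen so far decays much faster than (3) guarantees. The next result rules this out.

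Take $J=2$ and

$$p_1=q_1=(1,-1),\qquad p_2=q_2=(-1,1),\qquad E=\begin{bmatrix}2&2\\2&2\end{bmatrix},\qquad D=0 .$$

Then (4) holds with $\kappa=16$. The resulting program $\mathcal P_2$ has 7 variables and 5 constraints.

**Theorem 2.** *[Best-iterate rate] Consider $\mathcal P_2$ with any $c\in[0,1)^5$. Every neighborhood of $z^\star$ contains a forward trajectory of (2) such that, as $t\to\infty$,*

$$\|x(t)-x^\star\|\asymp\min_{t'\le t}\|x(t')-x^\star\|\asymp\frac1{\sqrt t\,\log t}.$$

The proof is in the Appendix.

## VII. Conclusions

Under Assumptions 1 and 2, the decision variable of the $\mathcal{RO}$ dynamics converges, but it has no last-iterate rate even on a fixed quadratic program. The mean-square bound $o(1/T)$ cannot be improved, and the best-iterate bound $o(T^{-1/2})$ can be improved by at most a logarithmic factor. Our examples do not decide whether better rates hold for almost every initial condition, or for problems with a unique KKT point.

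## VIII. Appendix

### A. Proof of Lemma 3

*Removing the phases.* Write $d_j=\rho_je^{\mathrm i\theta_j}$, $\ell_j=\rho_j^2\dot\theta_j$, and $Y_j=e^{-\mathrm i\theta_j}(g_j,\sigma_j,y_j)\in\mathbb C^3$. Then $\Delta_j=F_j+\rho_j\operatorname{Re}Y_{j1}$, and (8) becomes

$$\ddot\rho_j=\ell_j^2\rho_j^{-3}-m_j\rho_j-\Delta_j\operatorname{Re}Y_{j1},\qquad \dot\ell_j=-\rho_j\Delta_j\operatorname{Im}Y_{j1}, \tag{15}$$

$$\dot Y_j=-\frac{\mathrm i\ell_j}{\rho_j^2}Y_j+\begin{bmatrix}0&-1&1\\m_j&0&0\\-2m_j&0&-1\end{bmatrix}Y_j+\rho_j\Delta_j\begin{bmatrix}0\\1\\-2\end{bmatrix}. \tag{16}$$

Together with (6) and (7), this is an analytic autonomous system that does not contain the phases. They are recovered from $\dot\theta_j=\ell_j/\rho_j^2$. The torus $\mathcal T_r$ becomes the equilibrium $\rho_j=r$, $\ell_j=r^2$, with all other variables zero.

*Linearization.* Put $\hat\rho_j=\rho_j-r$ and $\hat\ell_j=\ell_j-r^2$. By (4), and because $F$ is quadratic, the linearization splits into three kinds of blocks.

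The first is $\ddot\beta+\dot\beta+(1+2J)\beta=0$, which is Hurwitz.

The second is (16) with $m_j=1$, $\ell_j/\rho_j^2=1$, and $\rho_j\Delta_j=r^2\operatorname{Re}Y_{j1}$. At $m_j=1$, the matrix displayed in (16) has the Hurwitz characteristic polynomial $\nu^3+\nu^2+3\nu+1$. The term $-\mathrm iY_j$ does not change real parts of eigenvalues. This block is therefore Hurwitz for small $r$.

The third is

$$\dot{\hat\ell}_j=0,\qquad \ddot{\hat\rho}_j+(4+r^2)\hat\rho_j+r\alpha_j=2\hat\ell_j/r,\qquad \ddot\alpha_j+\dot\alpha_j+(2+\kappa)\alpha_j+2r\hat\rho_j=0 .$$

Its characteristic polynomial is $\nu$ times

$$(\nu^2+4+r^2)(\nu^2+\nu+2+\kappa)-2r^2 .$$

On the imaginary axis, this factor is real only if $\nu=0$ or $\nu^2=-4-r^2$. Its values there are $k_0:=(4+r^2)(2+\kappa)-2r^2>0$ and $-2r^2$. So the block has a simple zero eigenvalue and no other eigenvalue on the imaginary axis. On its kernel, $\hat\ell_j=-k_0\alpha_j/4$.

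*Center manifold.* The center manifold theorem gives, for a smooth vector field and any finite $k$, a locally invariant $C^k$ manifold tangent to the center subspace at an equilibrium. It can be chosen invariant under any finite group of orthogonal symmetries of the field that fix the equilibrium [16, Ch. 2].

Take $k=8$. By the preceding computation, the manifold is a graph over $\alpha$, and $\partial\ell(0)=-(k_0/4)I$. From now on, every variable is regarded as a function of $\alpha$.

By (15), $\dot\alpha=(\partial\ell)^{-1}\dot\ell=G(\alpha)Y$, where $G$ is $C^7$. Since $\Delta(0)=0$, we have $G(0)=0$. Equation (16) has the real-linear form

$$\dot Y=\mathcal A(\alpha)Y+\mathcal C(\alpha)F,$$

where $\mathcal A(0)$ consists of the Hurwitz blocks above. On the manifold we also have $\dot Y=(\partial Y)GY$. Near zero we therefore obtain the exact identity

$$Y=\mathcal N(\alpha)F,\qquad \mathcal N=-\big(\mathcal A-(\partial Y)G\big)^{-1}\mathcal C\in C^7 . \tag{17}$$

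To compute $\mathcal N(0)$, set $\dot Y_j=0$, $m_j=1$, $\rho_j=r$, and $\ell_j=r^2$ in (16). The solution is

$$Y_j=r\Delta_j\Big(\frac{-3+\mathrm i}2,\ \frac{1+\mathrm i}2,\ -\mathrm i\Big),\qquad \Delta_j=\frac{F_j}{1+3r^2/2}. \tag{18}$$

By (17), both $\Delta_j$ and $\operatorname{Im}Y_{j1}$ are linear in $F$ with $C^7$ coefficients. Substitution into $\dot\alpha=(\partial\ell)^{-1}\dot\ell$ gives (9). Formula (18) gives part 1), with

$$\gamma=\frac{2r^2}{k_0(1+3r^2/2)^2}.$$

For small $\mathcal O$, Lemma 2 lifts solutions of (9) to solutions of (2). The third components in (17) and (18) give $\|y\|\asymp\|F\|$, while $a=\dot\alpha$ and $b=(\partial\beta)\dot\alpha$ are $O(\|F\|^2)$. Also $\mathcal F_{j\pm}(x)\ge f_{j\pm}(x,0)=a_j$, and $\sum_ja_j\ge\frac\gamma2\|F\|^2$ near zero. This proves part 2).

Finally, each of $\dot\beta=(\partial\beta)GY$, $\ddot\beta=(\partial b)GY$, and $\Delta_jP_j$ is linear in $F$, with $C^7$ coefficients that vanish at zero. Moving these terms to the right side of (7) gives (11). ∎

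### B. Proof of Theorem 2

Exchanging the two pairs is an orthogonal symmetry of the system in Appendix A. Choose the center manifold invariant under it, and take $r$ small enough for the given neighborhood. Put

$$\tau=-(\alpha_1+\alpha_2),\qquad \psi=\alpha_1-\alpha_2 .$$

Then $F=\psi\big(\beta(1,-1)+\psi(1,1)\big)$, and (11) gives

$$(5+O(\|\alpha\|))\beta=-4\tau^2+O(|\psi|\,\|\alpha\|). \tag{19}$$

By bilinearity, (9) reads

$$\dot\alpha=\psi^2W,\qquad W=\beta^2B^{(1)}+2\beta\psi B^{(2)}+\psi^2B^{(3)},$$

where the $B^{(k)}$ are $C^7$ functions of $\alpha$ with

$$B^{(1)}(0)=B^{(3)}(0)=\gamma(1,1),\qquad B^{(2)}(0)=\gamma(1,-1).$$

The field $W$ commutes with the exchange where $\psi\neq0$, and hence everywhere by continuity. So $W_1=W_2$ on the line $\psi=0$. On that line, (19) shows that $\beta\ne0$ for small $\tau\ne0$. Thus $B^{(1)}_1-B^{(1)}_2$ vanishes on the line, and is $O(|\psi|)$ near it.

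Consider the region $\mathcal R=\{0<\psi\le\tau^3,\ \tau\le\tau_0\}$, with $\tau_0$ small. There the preceding estimates give

$$\beta=-\tfrac45\tau^2(1+O(\tau)),\qquad \dot\tau=-2\gamma\psi^2\beta^2(1+O(\tau)),\qquad \dot\psi=4\gamma\psi^3\beta(1+O(\tau)). \tag{20}$$

In particular, $\tau$ decreases and

$$\frac{d\log\psi}{d\tau}=\frac5{2\tau^2}+O(1/\tau). \tag{21}$$

For small $\tau_0$, this shows that $\psi/\tau^3$ also decreases in time. The line $\psi=0$ consists of equilibria and cannot be reached in finite time. A solution starting in the interior of $\mathcal R$ therefore stays in $\mathcal R$ for all $t\ge0$.

Along such a solution, (20) gives

$$\frac d{dt}(\psi\tau)^{-2}=-2(\psi\tau)^{-2}\Big(\frac{\dot\psi}\psi+\frac{\dot\tau}\tau\Big)=\frac{32\gamma}5(1+O(\tau)).$$

Hence $\psi\tau\asymp t^{-1/2}$. Integrating (21) gives $\log\psi=-5/(2\tau)+O(|\log\tau|)$. Together these imply $\tau\to0$ and $\tau\asymp1/\log t$. By (10),

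$$\|x(t)\|\asymp\|F\|\asymp\psi\tau^2\asymp\frac1{\sqrt t\,\log t}.$$

The error is continuous and never zero, so its running minimum has the same order. ∎
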